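# Partially oriented sparse matrices with unequal weights: an exact solution for the Brown measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the Brown measure of $X+\tau X^*$, for $0<\tau<1$ and every bounded R-diagonal operator $X$ that is not a multiple of a unitary. This measure is the regularized limiting spectral density of partially oriented random regular graphs built from permutations with arbitrary positive weights. For equal weights we obtain a proof, and a shorter form, of the sparse elliptic law that Neri and Metz derived heuristically. In general the support can have an elliptic hole, which closes at an explicit value of $\tau$, and for small $\tau$ it can contain many nested rings. For the weighted graphs we also exclude non-trivial outliers and find the relaxation rate of biased diffusion. The regularizer is removed after the large-size limit; we do not prove that the two limits commute.

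***Introduction.*** Transport on a network usually has a preferred direction along each edge, together with some backflow. If $X$ is the weighted adjacency matrix of the preferred directions, the relevant matrix is $X+\tau X^*$. The parameter $\tau$ leads from a fully directed graph at $\tau=0$ to an undirected one at $\tau=1$.

Both ends are well understood. At $\tau=1$ one finds the Kesten–McKay law and, more generally, free convolutions. At $\tau=0$ the large-size limit of $X$ is an R-diagonal operator, and Haagerup and Larsen computed the Brown measure of all bounded operators of this kind [1]. Its support is a disc or an annulus, as in the single ring theorem [2]. Jarosz worked out weighted sums of unitaries [3]. He and Huang recently proved that the eigenvalues of random regular digraphs converge to the corresponding law [4].

Less is known in between. For circular $X$ one obtains Girko's elliptic law. The closest earlier work is that of Neri and Metz [5], who solved the cavity equations of Rogers and Pérez Castillo [6] for regular graphs with equal weights. Their derivation is heuristic, and it selects a solution by a conjectured stability principle. Formulas for sums of two free operators [7] do not cover general $X$, since $X$ and $X^*$ are not free. There are also general subordination algorithms [8] and boundary equations for rotationally invariant ensembles [9]. To our knowledge, the density of $X+\tau X^*$ has not been obtained from them.

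Here we solve the problem rigorously for bounded R-diagonal $X$ and all $0<\tau<1$. The solution rests on a hidden symmetry: inside the spectrum, the logarithmic potential depends locally on a single elliptic radius, even though neither the density nor the support has this symmetry. We determine the density, the atom, the support and the right edge, and then apply the result to diffusion on weighted graphs.

***The resolvent equations.*** Our main example is

$$A_N=X_N+\tau X_N^{T},\qquad X_N=\sum_{i=1}^k w_iP_i, \tag{1}$$

where $k\ge2$, $w_1\ge\dots\ge w_k>0$, and the $P_i$ are independent uniform $N\times N$ permutation matrices. For equal weights the local limit is the polarized Bethe lattice of [5]. The $*$-moments of $X_N$ converge in probability to those of $\sum_i w_iu_i$, where the $u_i$ are free Haar unitaries [10].

More generally, let $X$ belong to a von Neumann algebra with a faithful normal tracial state $\varphi$. We assume that $X$ is *R-diagonal*: it has the $*$-distribution of $uh$, with $h\ge0$ and $u$ a Haar unitary free from $h$. Sums and products of free R-diagonal operators are R-diagonal [1]. Let $\nu$ be the law of $X^*X$, and put

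$$Y=X+\tau X^*.$$

**Throughout, $0<\tau<1$ and $\nu$ is not a point mass.** In the excluded case $Y$ is normal and its spectrum is elementary. Complex coefficients need no separate treatment. If $|A_+|>|A_-|>0$, rotation invariance shows that $A_+X+A_-X^*$ is distributed as $|A_+|e^{i(\arg A_++\arg A_-)/2}Y$, with $\tau=|A_-/A_+|$.

For $\lambda=x+iy$, the Brown measure $\rho$ of $Y$ is defined by [11]

$$U_\eta(\lambda)=\tfrac12\varphi\log\big(|Y-\lambda|^2+\eta^2\big),\qquad U=\lim_{\eta\downarrow0}U_\eta,\qquad \rho=\frac{1}{2\pi}\Delta U. \tag{2}$$

For (1), $U_\eta$ is the limit in probability of $\frac1{2N}\log\det(|A_N-\lambda|^2+\eta^2)$. Thus $\rho$ is the quantity computed by the cavity method.

We encode $\nu$ in the positive, compactly supported measure $\sigma$ on $[0,\infty)$ given by

$$\Big(\int\frac{d\nu(s)}{1-ws}\Big)^{-1}=1-w\int\frac{d\sigma(s)}{1-ws}. \tag{3}$$

This is the Nevanlinna representation of the reciprocal Cauchy transform of the symmetrized law of $|X|$. Letting $w\to0$ and $w\to-\infty$ gives

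$$\sigma([0,\infty))=r_+^2:=\int s\,d\nu,\qquad \sigma(\{0\})=r_-^2:=\Big(\int s^{-1}d\nu\Big)^{-1}.$$

The numbers $0\le r_-<r_+$ are the radii of the single ring at $\tau=0$.

For $\alpha,\beta>0$ and $\omega\in\mathbb C$, set

$$R=\alpha\beta+|\omega|^2,\qquad B=(\beta+\tau\alpha)^2+4\tau(\operatorname{Im}\omega)^2, \tag{4}$$

$$\Pi(s)=(R-\tau s)^2+Bs,\qquad J=\int\frac{R}{\Pi}\,d\sigma,\qquad K=\int\frac{\tau^2s}{\Pi}\,d\sigma. \tag{5}$$

**Proposition 1.** *For $\eta>0$ and $\lambda\in\mathbb C$, the equations*

$$(1-\tau^2J)\alpha-K\beta=\eta,\qquad (1-J)\beta-K\alpha=\eta,\qquad (1-K)\omega+\tau J\bar\omega=\lambda \tag{6}$$

*have exactly one solution with $\alpha,\beta>0$. It determines $g=(\partial_x-i\partial_y)U_\eta$ and $\gamma=\partial_\eta U_\eta$ through*

$$\bar g=\frac{2\omega-\lambda}{D},\qquad \gamma=\frac{\alpha+\beta-\eta}{D},\qquad D=(\alpha+\beta-\eta)^2+|2\omega-\lambda|^2. \tag{7}$$

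The proof is in Supplemental material 1.

***The exact expression for the spectrum.*** Introduce the squared elliptic radius and half its gradient,

$$t(\lambda)=\frac{x^2}{(1+\tau)^2}+\frac{y^2}{(1-\tau)^2},\qquad v(\lambda)=\frac{x}{(1+\tau)^2}+\frac{iy}{(1-\tau)^2}.$$

At $\eta=0$, the system (6) reduces to two real equations in which $\lambda$ enters only through $t$. The unknowns are $\theta\in(0,1)$ and $E>t/(1+\tau)^2$. The equations are

$$J=\frac{1-\theta^2}{1-\tau^2\theta^2},\qquad K=\frac{(1-\tau^2)\theta}{1-\tau^2\theta^2}, \tag{8}$$

where $J$ and $K$ are computed from (5) with

$$R=\frac{\theta(1-\tau^2)^2E}{(1-\theta)^2}+\frac{1-\tau^2\theta}{1-\theta}\,t,\qquad B=\frac{(1-\tau)^2(1+\tau\theta)^2}{(1-\theta)^2}\big[(1+\tau)^2E-t\big]. \tag{9}$$

The support can be found without solving (8). Let $\mu$ be the law of the Hermitian operator $\sqrt\tau\,(X+X^*)$, let $G_\mu(\lambda)=\int(\lambda-u)^{-1}d\mu(u)$, and define

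$$t_0=\frac{r_-^2-\tau^2r_+^2}{1-\tau^2},\qquad \Phi(\lambda)=(1+\tau)^2\,\frac{\operatorname{Re}G_\mu(\lambda)}{x}+(1-\tau)^2\,\frac{\operatorname{Im}G_\mu(\lambda)}{y}.$$

**Theorem 2.** *Let $X$ be bounded and R-diagonal, with $\nu$ not a point mass, and let $0<\tau<1$.*

*(a) For each $t>0$, the system (8) has at most one solution in the stated range. The set $\mathcal T$ of $t>0$ for which it has one is open, and $\theta(t),E(t)$ are real analytic on $\mathcal T$. Put*

$$\kappa(t)=\frac{1-\theta}{(1-\tau^2)(1+\theta)E},\qquad \mathcal S=\{\lambda:\ t(\lambda)\in\mathcal T,\ |v(\lambda)|^2<E(t(\lambda))\}.$$

*Then*

$$\rho=\big(2\nu(\{0\})-1\big)_+\,\delta_0+\frac1\pi\Big[\frac{1+\tau^2}{(1-\tau^2)^2}\,\kappa(t)+\kappa'(t)\,|v|^2\Big]\mathbf 1_{\mathcal S}\,dx\,dy. \tag{10}$$

*(b) The absolutely continuous part has support*

$$\overline{\mathcal S}=\overline{\{\lambda:\ xy\ne0,\ t(\lambda)>t_0,\ \Phi(\lambda)<0\}}. \tag{11}$$

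*If $\tau<r_-/r_+$, the open ellipse $\{t<t_0\}$ carries no mass, and its whole boundary lies in the support.*

*(c) If $X$ is invertible or $t_0\le0$, the spectrum of $Y$ equals $\operatorname{supp}\rho$.*

*(d) The largest modulus and the largest real part in $\operatorname{supp}\rho$ are the same number $\lambda_*$. It is the unique minimizer of*

$$x\longmapsto x^{(1+\tau)^2/(1-\tau)^2}\,G_\mu(x)\qquad\text{on }[\max\operatorname{supp}\mu,\infty). \tag{12}$$

The theorem is proved in Supplemental material 2. We now describe four special cases. The computations for the first three are in Supplemental material 3.

*1. Equal weights.* Take $w_i=1$ in (1). Let $H$ be the larger root of $H^2-k(1+\tau^2)H+(2k-1)\tau^2=0$, and let $Q_\pm=H\pm(2k-1)\tau$. Then $\kappa(t)=(k-1)/(k^2-t)$, and $\rho$ has density

$$\frac{k-1}{\pi}\Big[\frac{1+\tau^2}{(1-\tau^2)^2(k^2-t)}+\frac{|v|^2}{(k^2-t)^2}\Big]\qquad\text{on}\quad \frac{x^2}{Q_+^2}+\frac{y^2}{Q_-^2}<\frac1H. \tag{13}$$

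This is the law of [5], with $p_+=1$ and $p_-=\tau$. Inside the ellipse the potential is $-\frac{k-1}2\log(k^2-t)$ plus a constant.

*2. Unequal weights.* For general weights in (1), $\rho$ has no atom and its support equals the spectrum of $Y$. Moreover,

$$(t_0)_+=\Big(w_1^2-\frac{1+\tau^2}{1-\tau^2}\sum_{i\ge2}w_i^2\Big)_+. \tag{14}$$

A dominant weight therefore opens an exactly elliptic hole, and backflow closes it. This does not occur for equal weights.

*3. Many rings.* For every $n\ge1$ and every $0<\tau<1/(16n)$, there is a finitely supported $\nu$ such that $\operatorname{supp}\rho$ has at least $n$ connected components that each surround the origin. The corresponding $X$ is a limit in $*$-moments of matrices with at most $4n$ non-zero entries per row. Thus the single ring property can fail for arbitrarily small $\tau$. A breakdown of this property in a different model, with a penalty for non-normality, was observed numerically in [12].

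*4. Dense matrices.* Rescaling (13) by $\sqrt k$ and letting $k\to\infty$ gives the elliptic law. For another example, let $X_N$ be a product of a fixed number of independent normalized complex Ginibre matrices. The eigenvalue distribution of any fixed $*$-polynomial in such matrices converges in probability to its Brown measure [13]. Hence (10) is the limiting eigenvalue distribution of $X_N+\tau X_N^*$, with no regularization.

***Biased diffusion on a weighted graph.*** Let walkers cross the edges of $P_i$ at rate $w_i$ in one direction and $\tau w_i$ in the other. The generator is $L_N=A_N-d$, where $d=(1+\tau)\sum_iw_i$. The constant vector $\mathbf 1$ is stationary, and $\mathbf 1^\perp$ is invariant.

**Corollary 3.** *Consider (1) with fixed $k\ge2$, fixed positive weights and $0<\tau<1$. For every $\varepsilon>0$, with probability tending to one, all eigenvalues of $A_N$ on $\mathbf 1^\perp$ lie within distance $\varepsilon$ of the set (11). Moreover, with the inner limit in probability,*

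$$\lim_{T\to\infty}\lim_{N\to\infty}-\frac1T\log\big\|e^{TL_N}|_{\mathbf 1^\perp}\big\|=d-\lambda_*. \tag{15}$$

*Proof.* By Bordenave and Collins [14, Theorem 3], the norm of any fixed $*$-polynomial in the $P_i|_{\mathbf 1^\perp}$ converges in probability to the norm of the same polynomial in the $u_i$.

Apply this to $C-|A_N-\lambda|^2$ with $C$ large. It shows that the least singular value of $(A_N-\lambda)|_{\mathbf 1^\perp}$ has a positive limit for each $\lambda$ outside the spectrum of $Y$. By case 2, that spectrum is the set (11). Singular values are Lipschitz in $\lambda$ and $\|A_N\|\le d$, so a finite net proves the first claim.

Polynomial approximation of the exponential gives $\|e^{TL_N}|_{\mathbf 1^\perp}\|\to e^{-Td}\|e^{TY}\|$. The spectral radius formula and Theorem 2(d) then give (15). ∎

For equal weights $\lambda_*=Q_+/\sqrt H$, which confirms the rate predicted in [5] in the sense of (15).

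***Conclusions.*** Theorem 2 extends the Haagerup–Larsen law to $X+\tau X^*$, and it contains the Neri–Metz law as one example. The support is determined by the Hermitian spectrum $\mu$ and the two radii $r_\pm$. For the sparse ensemble (1) we have established the regularized density, the absence of non-trivial outliers and the relaxation rate. We have not proved convergence of its unregularized eigenvalue distribution. That requires bounds on small singular values, such as those obtained in [4] for unweighted digraphs at $\tau=0$.

---

## Supplemental material 1: Proof of the resolvent equations

### I. Introduction

We prove Proposition 1 by the fixed-point method of operator-valued free probability [8, 15], applied to the incoming and outgoing parts of $X$. We use three standard facts [16].

- The only non-zero free cumulants of $(X,X^*)$ are the alternating ones of even order $2n$. We denote them by $c_n$.
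- Matrix-valued cumulants of elements $a_j\otimes x_j$ equal $a_1\cdots a_m$ times the scalar cumulant of $x_1,\dots,x_m$.
- Near infinity, the matrix Cauchy transform $G(Z)$ is characterized by $Z=G^{-1}+\mathcal R(G)$, where $\mathcal R$ is the cumulant series.

### II. Hermitization

Let

$$\mathbf a=\begin{pmatrix}0&1\\ \tau&0\end{pmatrix},\qquad \mathbf H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}=\mathbf a\otimes X+\mathbf a^*\otimes X^*.$$

Write $\mathbb H$ for the set of $2\times2$ matrices with positive definite imaginary part. For $Z\in\mathbb H$, let $G(Z)=(\mathrm{id}\otimes\varphi)(Z-\mathbf H)^{-1}$. Block inversion gives

$$G(Z)=\begin{pmatrix}-i\gamma&\bar g\\ g&-i\gamma\end{pmatrix}\qquad\text{at}\quad Z=\begin{pmatrix}i\eta&\lambda\\ \bar\lambda&i\eta\end{pmatrix}. \tag{S1}$$

### III. The fixed point

For $\Omega_1,\Omega_2\in\mathbb H$ and $s\ge0$, put

$$M_1=(\Omega_1-s\,\mathbf a\Omega_2^{-1}\mathbf a^*)^{-1},\qquad M_2=(\Omega_2-s\,\mathbf a^*\Omega_1^{-1}\mathbf a)^{-1},$$

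$$\Sigma_1=\int\mathbf aM_2\mathbf a^*\,d\sigma,\qquad \Sigma_2=\int\mathbf a^*M_1\mathbf a\,d\sigma.$$

Consider the system

$$\Omega_1=Z-\Sigma_2,\qquad \Omega_2=Z-\Sigma_1. \tag{S2}$$

The $M_j$ are the diagonal blocks of the resolvent of a Hermitian $4\times4$ matrix at $\Omega_1\oplus\Omega_2$. Hence $\operatorname{Im}M_j<0$, and $\|M_j\|\le1/\varepsilon$ when $\operatorname{Im}\Omega_1,\operatorname{Im}\Omega_2\ge\varepsilon$.

Suppose that $\operatorname{Im}Z>2\varepsilon$ and $C$ is large. Then the right side of (S2) maps $\{\operatorname{Im}\Omega_j>\varepsilon,\ \|\Omega_j\|<C\}$ strictly inside itself. By the Earle–Hamilton theorem, such a holomorphic map has a unique fixed point, and all its orbits converge to it. So (S2) has a unique solution in $\mathbb H^2$. As a locally bounded limit of iterates, this solution is holomorphic in $Z$.

We claim that $G(Z)$ equals

$$\hat G:=(Z-\Sigma_1-\Sigma_2)^{-1}=(\Omega_1+\Omega_2-Z)^{-1}. \tag{S3}$$

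By analyticity, it suffices to check this for large $\operatorname{Im}Z$. Consider

$$\mathbf H'=\begin{pmatrix}0&\mathbf a\otimes X\\ \mathbf a^*\otimes X^*&0\end{pmatrix}.$$

Its Cauchy transform at $\Omega_1\oplus\Omega_2$ is $\int M_1d\nu\oplus\int M_2d\nu$. The off-diagonal blocks vanish by the rotation invariance of $X$. Substituting $w=\Omega_1^{-1}\mathbf a\Omega_2^{-1}\mathbf a^*$ in (3) gives $(\int M_1d\nu)^{-1}=\Omega_1-\Sigma_1=\hat G^{-1}$. The second block is treated in the same way. Therefore $\mathcal R_{\mathbf H'}(\hat G\oplus\hat G)=\Sigma_1\oplus\Sigma_2$, that is,

$$\Sigma_1=\sum_{n\ge1}c_n\,\mathbf a(\hat G\mathbf a^*\hat G\mathbf a)^{n-1}\hat G\mathbf a^*,\qquad \Sigma_2=\sum_{n\ge1}c_n\,\mathbf a^*(\hat G\mathbf a\hat G\mathbf a^*)^{n-1}\hat G\mathbf a.$$

The sum of these two series is $\mathcal R_{\mathbf H}(\hat G)$. Hence $Z=\hat G^{-1}+\mathcal R_{\mathbf H}(\hat G)$, and the claim follows.

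Now take $Z$ as in (S1), and consider pairs

$$\Omega_1=\begin{pmatrix}i\alpha&\omega\\ \bar\omega&i\beta\end{pmatrix},\qquad \Omega_2=\begin{pmatrix}i\beta&\omega\\ \bar\omega&i\alpha\end{pmatrix}.$$

Put

$$p=R\beta+\tau^2s\alpha,\qquad q=R\alpha+s\beta,\qquad f=R\omega-\tau s\bar\omega.$$

Direct multiplication gives

$$pq+|f|^2=R\,\Pi,\qquad M_1=\frac1\Pi\begin{pmatrix}-ip&f\\ \bar f&-iq\end{pmatrix},\qquad M_2=\frac1\Pi\begin{pmatrix}-iq&f\\ \bar f&-ip\end{pmatrix}. \tag{S4}$$

The iteration preserves pairs of this form, so the fixed point has this form. On such pairs (S2) reads

$$\alpha=\eta+\tau^2\int\frac q\Pi\,d\sigma,\qquad \beta=\eta+\int\frac p\Pi\,d\sigma,\qquad \omega=\lambda-\tau\int\frac{\bar f}\Pi\,d\sigma. \tag{S5}$$

These are the equations (6), and (S3) gives (7). ∎

---

## Supplemental material 2: Solution of the resolvent equations

### I. Introduction

As $\eta\downarrow0$, the parameter $\beta$ can have a positive limit, diverge, or vanish. The first and last cases correspond to the non-trivial and trivial solutions of [5]. The second produces the hole. We determine which case occurs and then prove Theorem 2.

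A *limit at $\lambda$* means a limit of the solution of Proposition 1 along an arbitrary sequence $(\lambda_n,\eta_n)\to(\lambda,0)$ with $\eta_n>0$. We write $m_\pm=1-K\pm\tau J$, so that the third equation of (6) is

$$x=m_+\operatorname{Re}\omega,\qquad y=m_-\operatorname{Im}\omega. \tag{S6}$$

### II. General bounds

**Lemma 4.** *For $\eta>0$,*

$$0<J<1,\qquad 0<K^2<(1-J)(1-\tau^2J),\qquad \tfrac12(1-\tau)^2J<m_-<m_+<1+\tau. \tag{S7}$$

*Let $\lambda$ range over a compact subset of $\mathbb C\setminus\{0\}$, and let $\eta\le1$. Then $R$, $|\omega|$ and $J$ are bounded above and away from zero. Moreover, $|g|\le C$ and $|\partial_yU_\eta|\le C|y|$.*

*Proof.* The first two equations of (6) give the first two bounds in (S7). The second bound is equivalent to $m_-(1+K-\tau J)>(1-\tau)^2J$, which gives the third.

By (S6), $|\omega|\ge|\lambda|/(1+\tau)$. Hence $R$ and $|2\omega-\lambda|$ are bounded below, and $|g|\le C$.

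If $J,K\to0$ along a sequence, then (6) keeps $\alpha,\beta,\omega$ bounded. This excludes $R\to\infty$, which would force $J,K\to0$. It also excludes $J\to0$, which would force $B\to\infty$ and hence $K\le\tau^2r_+^2/B\to0$.

Now (S6) and (S7) give $|\operatorname{Im}\omega|\le C|y|$, and (7) gives the last claim. ∎

### III. The non-trivial solution

Let $\eta=0$ and $\lambda\ne0$. We look for solutions with $\alpha,\beta>0$, and set $\theta=\alpha/\beta$. The first two equations of (6) become

$$\tau^2\theta J+K=\theta,\qquad J+\theta K=1.$$

Since $J,K>0$, they force $\theta^2=(1-J)/(1-\tau^2J)<1$, and they are equivalent to (8). Then $m_\pm=(1\pm\tau)(1-\theta)/(1\mp\tau\theta)$, so (S6) gives

$$\omega=\frac{1-\tau\theta}{1-\theta}\,\frac{x}{1+\tau}+i\,\frac{1+\tau\theta}{1-\theta}\,\frac{y}{1-\tau}. \tag{S8}$$

Define $E>|v|^2$ by

$$\beta=\frac{1-\tau^2}{1-\theta}\sqrt{E-|v|^2}. \tag{S9}$$

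Substitute (S8) and (S9) in (4), and use

$$(1\mp\tau\theta)^2-\theta(1\mp\tau)^2=(1-\theta)(1-\tau^2\theta).$$

The result is (9). Thus solutions of (6) with $\eta=0$ and $\alpha,\beta>0$ correspond bijectively to solutions of (8) with $E>|v|^2$.

On an ellipse $t=\text{const}$, the function $|v|^2$ increases strictly from the real axis to the imaginary axis, starting from $t/(1+\tau)^2$. Every solution of (8) therefore occurs at the real point $(1+\tau)\sqrt t$.

With $d_\theta=(1-\tau^2)(1+\theta)/(1-\theta)$, we find $2\omega-\lambda=d_\theta v$ and $D=d_\theta^2E$. Hence

$$\bar g=\kappa\,v. \tag{S10}$$

**Lemma 5.** *At any such solution, the Jacobian of (6) in $(\alpha,\beta,\omega)$ and the Jacobian of (8) in $(\theta,E)$ are invertible.*

*Proof.* The passage from (6) to (8) and (S8) uses a smooth change of unknowns and invertible linear combinations of the equations. So the two Jacobians have isomorphic kernels. Since (8) depends only on $t$, we may take $\lambda$ real. By (S8), both $\omega$ and the $\omega$-component of any kernel vector are then real.

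Write $\mathbf a=\mathbf d\,\mathbf s$, where $\mathbf d=\operatorname{diag}(1,\tau)$ and $\mathbf s=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For real $\omega$, the matrix $\Omega=\Omega_1$ is symmetric and $\Omega_2=\mathbf s\Omega\mathbf s$. Thus $M_1=\frac12\sum_\pm(\Omega\pm\sqrt s\,\mathbf d)^{-1}$. Let $\tilde\sigma$ be the symmetric measure whose image under $h\mapsto h^2$ is $\sigma$. Then (6) becomes

$$\Omega=Z-\int\mathbf a^T(\Omega-h\mathbf d)^{-1}\mathbf a\,d\tilde\sigma(h). \tag{S11}$$

Put $T_h=(\Omega-h\mathbf d)^{-1}\mathbf a$ and $W=\operatorname{diag}(\alpha,\beta)$. A bar will denote entrywise conjugation. The imaginary part of (S11) at $\eta=0$, and its conjugate, give

$$W=\int T_h^*WT_h\,d\tilde\sigma=\int\bar T_h^*W\bar T_h\,d\tilde\sigma. \tag{S12}$$

A non-zero kernel vector gives a matrix $\delta\ne0$ with $\delta=\int\bar T_h^*\delta\,T_h\,d\tilde\sigma$.

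Use the inner product $\langle\xi,\xi'\rangle=\xi^*W\xi'$, and scale $\Gamma=W^{-1}\delta$ to have norm one. Then $V=\{\xi:\|\Gamma\xi\|=\|\xi\|\}$ is a non-zero subspace. For $\xi\in V$,

$$\|\xi\|^2=(\Gamma\xi)^*\delta\xi=\int\langle\bar T_h\Gamma\xi,\Gamma T_h\xi\rangle\,d\tilde\sigma.$$

Together with (S12), this yields

$$\int\|\bar T_h\Gamma\xi-\Gamma T_h\xi\|^2d\tilde\sigma=\int\big(\|\Gamma T_h\xi\|^2-\|T_h\xi\|^2\big)d\tilde\sigma\le0.$$

So, for every $h\in\operatorname{supp}\tilde\sigma$, the matrix $T_h$ lies in the real algebra

$$\mathcal A=\{M:\ MV\subset V,\ \ \Gamma M=\bar M\Gamma\text{ on }V\}.$$

The same holds for $T_h^{-1}=\mathbf s\mathbf d^{-1}\Omega-h\mathbf s$. Since $r_-<r_+$, there are at least two such values of $h$. Hence $\mathbf s\in\mathcal A$ and $\mathbf d^{-1}\Omega\in\mathcal A$.

Choose an eigenvector $\xi\in V$ of $\mathbf d^{-1}\Omega$, with eigenvalue $z$. From $\xi^*\Omega\xi=z\,\xi^*\mathbf d\xi$ we get $\operatorname{Im}z>0$. But $\Gamma\xi\neq0$ is an eigenvector of $\mathbf d^{-1}\bar\Omega$ with the same eigenvalue, so $\operatorname{Im}z<0$. This is a contradiction. ∎

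By the implicit function theorem, each non-trivial solution continues analytically to nearby $(\lambda,\eta)$, with $\alpha,\beta>0$. For $\eta>0$ this continuation must be the solution of Proposition 1. Hence a non-trivial solution is unique, and it is the limit at $\lambda$.

This proves the assertions about $\mathcal T$, $\theta$ and $E$ in Theorem 2(a). It also shows that $\mathcal S$ is open and that the limit of $\bar g$ on $\mathcal S$ is (S10).

### IV. The divergent solution

**Lemma 6.** *Consider a limit at $\lambda\ne0$. If $t(\lambda)\le t_0$, then $\beta\to\infty$ and $g\to0$. If $t(\lambda)>t_0$, then $\beta$ stays bounded.*

*Proof.* Let $\sigma'$ be the restriction of $\sigma$ to $(0,\infty)$. Its mass is $b=r_+^2-r_-^2>0$, and $t_0=r_-^2-\tau^2b/(1-\tau^2)$. Put $\ell=r_-^2/R$, so that $J=\ell+\int R\,\Pi^{-1}d\sigma'$. Write $\lambda=\zeta+\tau\bar\zeta$, so that $|\zeta|^2=t$.

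*Suppose that $\beta\to\infty$ along a subsequence.* Lemma 4 gives $\alpha\to0$, $B/\beta^2\to1$ and $g\to0$. By dominated convergence, $\beta^2K\to\tau^2b$ and $J-\ell\to0$. The second equation of (6) gives $J\to1$, so $R\to r_-^2$. The third gives $\omega\to\zeta$. The first, multiplied by $\beta$, gives

$$0<\eta\beta=(1-\tau^2J)(R-|\omega|^2)-\beta^2K\longrightarrow(1-\tau^2)(t_0-t).$$

Hence $t\le t_0$.

*Suppose that $\beta$ is bounded along a subsequence.* We show that $t>t_0$. We may assume $r_->0$, since otherwise $t_0<0$. Write $[\,\cdot\,]=\int(\cdot)\,\Pi^{-1}d\sigma'$. Then (S5) becomes

$$(1-\tau^2\ell)\alpha=\eta+\tau^2[q],\qquad (1-\ell)\beta=\eta+[p],\qquad \omega-\zeta=-\tau\,\overline{\ell\omega-\zeta+[f]}.$$

Apply $|z+z'|^2\le|z|^2/c+|z'|^2/(1-c)$, with $c=\tau^2\ell$, to the last equation. This gives

$$(1-\ell)\Big(|\omega|^2-\frac t\ell\Big)=|\omega-\zeta|^2-\frac{|\ell\omega-\zeta|^2}{\ell}\le\frac{\tau^2|[f]|^2}{1-\tau^2\ell}.$$

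Divide by $1-\ell\ge[p]/\beta$, and add the value of $\alpha\beta$ given by the first equation:

$$\frac{r_-^2-t}{\ell}\le\frac{\eta\beta+\tau^2\beta\big(|[f]|^2/[p]+[q]\big)}{1-\tau^2\ell}.$$

By Cauchy–Schwarz and (S4),

$$\frac{|[f]|^2}{[p]}+[q]\le\Big[\frac{|f|^2+pq}{p}\Big]=\int\frac Rp\,d\sigma'\le\frac b\beta.$$

Therefore

$$r_-^2-t\le\frac{\ell}{1-\tau^2\ell}\,(\eta\beta+\tau^2b).$$

Along the subsequence, $\eta\beta\to0$ and $\Pi$ is bounded on $\operatorname{supp}\sigma$. So $1-\ell>J-\ell$ is bounded away from zero. In the limit, $r_-^2-t<\tau^2b/(1-\tau^2)$, which says that $t>t_0$. ∎

In particular, $\mathcal S\subset\{t>t_0\}$.

### V. The trivial solution

Let $\omega\ne0$ with $\omega^2\notin\tau\operatorname{supp}\sigma$. At $\alpha=\beta=0$ we have $\Pi=|\omega^2-\tau s|^2$, and $J,K$ take the values

$$J_0=\int\frac{|\omega|^2\,d\sigma}{|\omega^2-\tau s|^2},\qquad K_0=\int\frac{\tau^2s\,d\sigma}{|\omega^2-\tau s|^2}.$$

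Set $\chi=(1-J_0)(1-\tau^2J_0)-K_0^2$. The triple $(0,0,\omega)$ solves (6) at $\eta=0$ exactly when

$$\lambda=\Lambda(\omega):=\omega+\int\frac{\tau\omega\,d\sigma}{\omega^2-\tau s}.$$

Let $\mu_0$ be the symmetrized law of $\sqrt\tau|X|$. By (3), $\Lambda(\omega)=2\omega-1/G_{\mu_0}(\omega)$. The even free cumulants of $\mu_0$ are $\tau^nc_n$ and those of $\mu$ are $2\tau^nc_n$, so $\mu=\mu_0\boxplus\mu_0$.

We use the subordination theorem [17]. For $\lambda\notin\mathbb R$, the equation $\Lambda(\omega)=\lambda$ has exactly one solution $\omega_\mu(\lambda)$ in the same half-plane as $\lambda$. This solution is holomorphic, and $G_\mu=1/(2\omega_\mu-\lambda)$. We regard $J_0,K_0,\chi$ as functions of non-real $\lambda$ through $\omega_\mu$.

**Lemma 7.** *If $\lambda\notin\mathcal S\cup\mathbb R$ and $t(\lambda)>t_0$, the limit of $g$ at $\lambda$ is $G_\mu(\lambda)$. Moreover, $J_0\le1$ and $\chi\ge0$ at $\lambda$.*

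*Proof.* By Lemmas 4 and 6, $(\alpha,\beta,\omega)$ stays bounded and $\operatorname{Im}\omega/y\ge1/(1+\tau)$. So $\Pi$ stays bounded below, and every limit point solves (6) at $\eta=0$, with $K>0$.

By (6), either $\alpha,\beta>0$ or $\alpha=\beta=0$ at such a point. The first case is excluded because $\lambda\notin\mathcal S$. The limit is therefore $(0,0,\omega_\mu(\lambda))$. Now use (7) and (S7). ∎

### VI. Stability analysis

We use the following criterion.

**(I)** *If $\gamma/\eta=\varphi\big((|Y-\lambda|^2+\eta^2)^{-1}\big)$ extends to an analytic function of $\eta^2$ near $0$, then $Y-\lambda$ is invertible.*

Indeed, by Stieltjes inversion the law of $|Y-\lambda|^2$ then has no mass near zero, and $\varphi$ is a faithful trace.

**Lemma 8.** *Let $\omega\ne0$ and $\omega^2\notin\tau\operatorname{supp}\sigma$. Suppose that $J_0<1$ and $\chi>0$ at $\omega$. Then $\lambda=\Lambda(\omega)$ lies neither in $\mathcal S$ nor in the spectrum of $Y$.*

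*Proof.* The hypotheses imply $K_0+\tau J_0<1$. The Jacobian of (6) at $(0,0,\omega)$ is block diagonal. One block is

$$\begin{pmatrix}1-\tau^2J_0&-K_0\\-K_0&1-J_0\end{pmatrix}, \tag{S13}$$

whose inverse has positive entries. The other is multiplication by $\Lambda'(\omega)$, and $|\Lambda'(\omega)-1|\le K_0+\tau J_0<1$.

The solution therefore continues analytically in $\eta$, with $\alpha,\beta>0$ for small $\eta>0$. So it is the solution of Proposition 1. Since $\beta\to0$, we have $\lambda\notin\mathcal S$.

By the symmetry of (6), $\alpha$ and $\beta$ are odd in $\eta$, and $\omega$ is even. Also $D>0$ at $\eta=0$, because $|\lambda|\le(1+\tau)|\omega|$. Hence (I) applies. ∎

At $\omega=\omega_\mu(\lambda)$, (S6) gives $m_+>m_->0$, and hence $\tau J_0<1$. So $\chi>0$ implies $J_0<1$ there. Lemmas 6–8 now give

$$\{\lambda\notin\mathbb R:\ t>t_0,\ \chi<0\}\ \subset\ \mathcal S\setminus\mathbb R\ \subset\ \{\lambda\notin\mathbb R:\ t>t_0,\ \chi\le0\}. \tag{S14}$$

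For $xy\ne0$, expanding $\chi$ and using (S6) gives

$$\chi=\frac{m_+m_-}{4\tau}\Big[(1+\tau)^2\Big(\frac2{m_+}-1\Big)-(1-\tau)^2\Big(\frac2{m_-}-1\Big)\Big]=\frac{m_+m_-}{4\tau|G_\mu|^2}\,\Phi. \tag{S15}$$

The function $\chi$ is real analytic in each half-plane and tends to $1$ at $\pm i\infty$. Its zero set is therefore contained in a countable union of smooth arcs.

### VII. The density and the support

*Proof of Theorem 2(a).* Off the real axis, we have identified the limit of $g$ along every sequence $(\lambda_n,\eta_n)\to(\lambda,0)$. The convergence is therefore locally uniform there, and $U$ is $C^1$, with

$$(\partial_x-i\partial_y)U=\begin{cases}0,&t\le t_0,\\ \kappa(t)\,\bar v,&\lambda\in\mathcal S,\\ G_\mu,&\text{otherwise.}\end{cases} \tag{S16}$$

By the divergence theorem, a disc of radius $\varepsilon$ has $\rho$-mass $o(\varepsilon)$, locally uniformly off $\mathbb R$. Smooth arcs off $\mathbb R$ thus carry no mass, and neither does the non-real part of $\{\chi=0\}\cup\{t=t_0\}$.

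Away from this set, (S14) shows that a single line of (S16) holds in a whole neighbourhood. Taking the divergence, and using $\nabla t=2v$, gives the density in (10).

Let $I$ be a compact interval in $\mathbb R\setminus\{0\}$. By Lemma 4, the flux of $\nabla U_\eta$ out of $I\times[-\varepsilon,\varepsilon]$ is at most $C\varepsilon$. Hence $\rho(\mathbb R\setminus\{0\})=0$.

For the atom we use two results of Brown [11]. The logarithm of the Fuglede–Kadison determinant of a holomorphic operator function is subharmonic. Also, if $Y$ is quasinilpotent on the range of an invariant projection $P$, then $\rho(\{0\})\ge\varphi(P)$.

The second result, applied to $\ker X\cap\ker X^*$, gives $\rho(\{0\})\ge2\nu(\{0\})-1$. For the reverse bound, fix $\lambda\notin\mathbb R$ and consider

$$w\longmapsto\varphi\log\big|\lambda-\sqrt\tau\,(e^wX+e^{-w}X^*)\big|.$$

This function is subharmonic. It is independent of $\operatorname{Im}w$ and even, because $X$, $e^{i\phi}X$ and $X^*$ have the same $*$-distribution. So it is convex in $\operatorname{Re}w$, with a minimum at $0$. (A similar use of rotation and convexity appears in [13].)

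Taking $e^w=\tau^{-1/2}$ gives $U(\lambda)\ge\int\log|\lambda-u|\,d\mu(u)$. Average over $|\lambda|=r$, divide by $\log r$, and let $r\to0$. This gives $\rho(\{0\})\le\mu(\{0\})$.

By [18], the atoms of $\mu_0\boxplus\mu_0$ are the points $a+a'$ for which $\mu_0(\{a\})+\mu_0(\{a'\})-1$ is positive, and this number is their mass. Since $\mu_0$ is symmetric, $\mu(\{0\})=(2\nu(\{0\})-1)_+$. ∎

*Proof of Theorem 2(b).* Suppose that the density vanishes at a point of $\mathcal S$ with $x\ne0$. Since $\kappa>0$, we have $\kappa'<0$ there. Moving along the ellipse towards the imaginary axis would then make the density negative, which is impossible. So the absolutely continuous part has support $\overline{\mathcal S}$.

The set $\mathcal S$ is open and $\{\chi=0\}$ is nowhere dense. Hence (S14) and (S15) give (11).

If $t_0>0$, then $\nu(\{0\})=0$, so $\{t<t_0\}$ has no mass. Suppose that a point with $t=t_0$ were outside the support. Then (S16) would be holomorphic near that point, zero on the inner side, and equal to $G_\mu\ne0$ on the outer side. This is impossible. ∎

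*Proof of Theorem 2(c).* The support always lies in the spectrum [11]. Let $\lambda\notin\operatorname{supp}\rho$. By (b), three cases remain.

*Case 1: $\lambda\ne0$ and $t(\lambda)>t_0$.* Lemma 7 applies at all non-real points of a disc around $\lambda$.

Suppose first that $\lambda$ is real. Then $U$ is harmonic on the disc and $\omega_\mu$ is bounded by Lemma 4. So $\omega_\mu=(\lambda+1/G_\mu)/2$ extends holomorphically across $\mathbb R$, with real values there. By (S6) and (S7), $\omega_\mu(\lambda)\ne0$ and $\omega_\mu'(\lambda)>0$. Its local inverse continues $\Lambda$ across $\mathbb R$, again with real values. Stieltjes inversion then gives $\omega_\mu(\lambda)^2\notin\tau\operatorname{supp}\sigma$.

So, whether or not $\lambda$ is real, $J_0$ and $K_0$ are smooth near $\lambda$, and (S13) is positive semidefinite there. Both are integrals of squared moduli of holomorphic functions, so they are subharmonic. Moreover $\Delta K_0>0$, because $\omega_\mu\omega_\mu'\ne0$.

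If (S13) were singular at $\lambda$, it would have a null vector $(\xi_1,\xi_2)$ with positive entries. The strictly subharmonic function $(\tau^2\xi_1^2+\xi_2^2)J_0+2\xi_1\xi_2K_0$ would then have a local maximum at $\lambda$. So (S13) is positive definite, and Lemma 8 applies.

*Case 2: $t(\lambda)<t_0$.* Here $X$ is invertible. By (3), $\sigma'$ is then supported away from $0$.

Use the unknowns $u=\eta\beta$, $n=\alpha\beta$ and $\omega$. Then $\beta^{-2}=\eta^2/u^2$ and $\Pi/\beta^2=s+O(\eta^2)$. So $J$ and $\beta^2K$ are analytic in $(u,n,\omega,\eta^2)$, with values $r_-^2/R$ and $\tau^2b$ at $\eta=0$.

Multiply the first equation of (6) by $\beta$, and divide the second by $\beta$. At $\eta=0$ the system becomes

$$(1-\tau^2J)n-\tau^2b=u,\qquad J=\frac{r_-^2}{n+|\omega|^2}=1,\qquad \omega+\tau J\bar\omega=\lambda.$$

Its solution is $\omega=\zeta$, $n=r_-^2-t>0$ and $u=(1-\tau^2)(t_0-t)>0$. The linearized system forces $\delta J$, $\delta\omega$, $\delta n$ and $\delta u$ to vanish, in that order. So this solution continues analytically in $\eta^2$, and for small $\eta>0$ it is the solution of Proposition 1.

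With $u'=u+\eta^2(n/u-1)$, equation (7) gives

$$\frac\gamma\eta=\frac{u'}{u'^2+\eta^2|2\omega-\lambda|^2}.$$

Hence (I) applies.

*Case 3: $\lambda=0$ and $t_0\le0$.* By Case 1, the origin is at most an isolated point of the spectrum. If it were in the spectrum, the range of its Riesz idempotent would give $\rho$ an atom at $0$. ∎

*Proof of Theorem 2(d).* The set $\mathcal S$ is non-empty, since the atom has mass less than one. With each $\lambda$, it contains the real point $(1+\tau)\sqrt{t(\lambda)}\ge|\lambda|$. So the largest modulus in the support is attained at a real point $\lambda_*>0$, and $t(\lambda_*)>t_0$.

By (S16), $G_\mu$ extends holomorphically to $|\lambda|>\lambda_*$. Hence $\lambda_*\ge x_\mu:=\max\operatorname{supp}\mu$.

The moment expansion of $G_\mu$ shows that the function (12) is strictly convex in $\log x$ and tends to infinity. Let $x_*$ be its minimizer. For $x>x_\mu$, the function $\Phi$ extends continuously to the real axis, with value

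$$(1+\tau)^2\,\frac{G_\mu(x)}x+(1-\tau)^2\,G_\mu'(x).$$

This has the same sign as the derivative of (12). By (11), no point $x>x_*$ lies in the support, so $\lambda_*\le x_*$. If $\lambda_*<x_*$, then (11) would put the interval $(\lambda_*,x_*)$ in the support. Hence $\lambda_*=x_*$. ∎

---

## Supplemental material 3: The sparse examples

### I. Equal weights

Here the symmetrized law of $|X|$ is the Kesten–McKay law of degree $k$. So $\tilde\sigma$ is $k$ times the semicircle law of variance $k-1$.

For real $\lambda=x$, put $M=k^{-1}\int(\Omega-h\mathbf d)^{-1}d\tilde\sigma$. This is the unique solution of $M^{-1}=\Omega-(k-1)\mathbf dM\mathbf d$ with $\operatorname{Im}M<0$ [15]. Write $M=\left(\begin{smallmatrix}-ia_1&c\\c&-ia_2\end{smallmatrix}\right)$ with $a_1,a_2>0$, and define $H$ by $1/H=a_1a_2+c^2$. At $\eta=0$, equation (S11) is equivalent to

$$Ha_1=ka_1+(k-1)\tau^2a_2,\qquad Ha_2=(k-1)a_1+k\tau^2a_2,\qquad Q_+c=x,$$

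with $\alpha=k\tau^2a_2$ and $\beta=ka_1$. These are the equations of [5] on the real axis.

Positivity makes $H$ the Perron eigenvalue of the first two equations, which is the root defined in the main text. A solution exists exactly when $x^2<Q_+^2/H$. In that case

$$\theta=\frac{H-k}{k-1},\qquad \beta^2=\frac{k^2\tau^2}{\theta}\Big(\frac1H-\frac{x^2}{Q_+^2}\Big).$$

The eigenvalue equation is $(k-1)(\tau^2-\theta^2)=k(1-\tau^2)\theta$. It gives

$$k-1=\frac{(1-\tau^2)\theta}{(1+\theta)(\tau^2-\theta)},\qquad H=\frac{\tau^2(1-\theta)}{\tau^2-\theta},\qquad Q_\pm=\frac{k\tau(1-\theta)(1\pm\tau)}{\tau\mp\theta}.$$

Substituting in (S9), with $x^2=(1+\tau)^2t$, we obtain

$$E(t)=\frac{(1-\theta)(\tau^2-\theta)}{\theta(1-\tau^2)^2}\,(k^2-t),\qquad \kappa(t)=\frac{k-1}{k^2-t}.$$

For complex $\lambda$, the same identities give

$$E(t)-|v|^2=\frac{k^2\tau^2(1-\theta)^2}{\theta(1-\tau^2)^2}\Big(\frac1H-\frac{x^2}{Q_+^2}-\frac{y^2}{Q_-^2}\Big).$$

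Now (10) gives (13).

### II. Unequal weights

Let $X=\sum_iw_iu_i$. Then $r_+^2=\sum_iw_i^2$. The symmetrized law of $|X|$ is the free convolution of the symmetric two-point laws at $\pm w_i$. By [18] and induction on $k$, it has no atom at $0$. So $\rho$ has no atom.

Suppose that $w_1^2>\sum_{i\ge2}w_i^2$. Write $X=u_1(w_1+X')$, where $X'=\sum_{i\ge2}w_iu_1^*u_i$ is R-diagonal. Its spectral radius is $\varphi(X'^*X')^{1/2}<w_1$ [1]. So $X$ is invertible and $r_->0$.

Conversely, suppose that $r_->0$. The Hermitization of $X$ acts on copies of the $k$-regular tree with weights $w_1,\dots,w_k$ at each vertex. The Schur complement formula on this tree gives numbers $\gamma_j>0$ with

$$\frac1{\gamma_j}=\eta+\sum_{l\ne j}w_l^2\gamma_l,\qquad \frac1{\varphi\big((|X|^2+\eta^2)^{-1}\big)}=\eta^2+\sum_j\eta w_j^2\gamma_j.$$

The second expression tends to $r_-^2$ as $\eta\downarrow0$. So, along a subsequence, $\eta\gamma_i$ is bounded away from zero for some $i$. Then $\gamma_j=O(\eta)$ for $j\ne i$. It follows that $\eta w_i^2\gamma_i\to r_-^2$ and $\gamma_j/\eta\to r_-^{-2}$.

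Dividing the equation for $1/\gamma_i$ by $\eta$ now gives $r_-^2=w_i^2-\sum_{j\ne i}w_j^2$. Hence, in all cases,

$$r_-^2=\Big(w_1^2-\sum_{i\ge2}w_i^2\Big)_+<r_+^2.$$

This proves (14) and shows that $\nu$ is not a point mass. It also shows that $X$ is invertible whenever $t_0>0$, so Theorem 2(c) applies.

### III. Many rings

Fix $0<\tau<1/(16n)$. For large $M$, take

$$\nu=\frac34\delta_0+\frac1{4n}\sum_{j=1}^n\delta_{M^{2j}/\tau}.$$

Then $t_0<0$ and $\Lambda(\omega)=\omega\psi(\omega)$, where

$$\psi=2-\frac1F,\qquad F(\omega)=\frac34+\frac1{4n}\sum_{j=1}^n\frac{\omega^2}{\omega^2-M^{2j}}.$$

For imaginary $\omega\neq0$ we have $F\in[\frac34,1]$ and $\psi\in[\frac23,1]$. So $\omega=\omega_\mu(\Lambda(\omega))$. The integral formula for $\Lambda$ gives $\psi=m_-$ and $\Lambda'=m_+$ at these points. Hence

$$2\tau J_0=\omega\psi'=\frac{\omega F'}{F^2},\qquad K_0\le1-\psi\le\frac13. \tag{S17}$$

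*Rings.* At $\omega=iM^j$, every term of $\omega F'$ is positive, and the $j$-th term equals $1/(8n)$. So $J_0\ge1/(16n\tau)>1$. Since $\tau J_0<1$, we get $\chi<0$.

By (S14), the imaginary point $\Lambda(iM^j)$ lies in $\mathcal S$. On its ellipse $t=\text{const}$, the function $|v|^2$ is largest at this point. So the whole ellipse lies in $\mathcal S$. Its distance from the origin is of order $M^j$.

*Gaps.* Let $M\to\infty$. On $M^{j+1/4}\le|\omega|\le M^{j+3/4}$, the function $F$ converges uniformly to a constant in $[\frac34,1]$. So $\Lambda$ has no pole there, and $\tau\operatorname{supp}\sigma$ avoids $[M^{2j+1/2},M^{2j+3/2}]$.

On the circle $|\omega|=M^{j+1/2}$ we therefore have $|\omega^2-\tau s|=(1+o(1))(|\omega|^2+\tau s)$, uniformly for $s\in\operatorname{supp}\sigma$. Thus $J_0$ and $K_0$ are asymptotic to their values at $i|\omega|$. By (S17), $J_0\to0$ and $K_0\le\frac13+o(1)$ on the whole circle.

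By Lemma 8, the image of this circle under $\Lambda$ avoids the spectrum. It is a closed curve that winds once around the origin, at distance of order $M^{j+1/2}$. For large $M$, these curves separate the $n$ ellipses from each other.

*A sparse realization.* Let $N$ be a multiple of $4n$, and take $X_N=P_NC_N$. Here $P_N$ is a uniform permutation matrix. The matrix $C_N$ is block diagonal, with identical $4n\times4n$ positive semidefinite circulant blocks whose squared eigenvalues have law $\nu$.

Then $C_N$ is a polynomial in a fixed permutation whose cycles all have length $4n$. The graph generated by this permutation and $P_N$ converges locally to the Cayley graph of $\mathbb Z_{4n}*\mathbb Z$. So $X_N$ converges in $*$-moments to $uh$, where $u$ is a Haar unitary free from $h$ and $h^2$ has law $\nu$. ∎
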